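\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\sched}{\textsf{PC-Scheduling}}
\newcommand{\capacity}{\textsf{PC-Capacity}}
\newcommand{\wcapacity}{\textsf{PC-Weighted-Capacity}}

\begin{document}

\title{Wireless Scheduling with a Few Bits of Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oblivious power assignment offers a wireless link one power, determined by its length. In the physical model of interference this is known to lengthen schedules by a factor of $\Theta(\log\log\Delta)$ in the worst case, where link lengths lie in $[1,\Delta]$. We ask what happens when each length is offered a \emph{menu} of $k$ powers.

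We answer this for every $k$, in Euclidean space of fixed dimension below the path-loss exponent and with no cap on power. The best menu loses a worst-case factor of
\[
\Theta(\xi\log\xi),\qquad \xi=2+\frac{\log\log\Delta}{\log(k\log\log\Delta)},
\]
against unrestricted power control, both for scheduling and for weighted capacity. Thus $(\log\log\Delta)^{O(1)}$ powers per length are asymptotically no better than one, while $(\log\Delta)^{\epsilon}$ powers give a constant factor for every fixed $\epsilon>0$.

The upper bound is constructive and holds in all fading metrics. The lower bound uses a single instance on the line, and holds even if the menu is chosen after seeing the instance and changes from slot to slot.
\end{abstract}

\section{Introduction}

How much must a transmitter be told in order to set its power well? In the signal-to-interference-plus-noise (SINR) model, two extreme regimes are well understood. With unrestricted power control, the power of a link may depend on all the other links. With \emph{oblivious} power, it depends only on the length of the link.

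The regimes are compared on three problems. In {\sched}, a set of links is to be split into the fewest feasible slots. In {\capacity} and {\wcapacity}, the goal is a feasible subset of greatest size or weight. In each case the optimum may use any powers. Halld\'orsson \cite{H} showed that every well-behaved oblivious function loses a factor of $\Omega(\log\log\Delta)$, where $\Delta$ bounds the ratio of link lengths. Matching upper bounds followed \cite{HHMW,HTlocal}.

The hard instance of \cite{H} has a curious feature. It is the union of two chains of links, and the feasibility of each chain is argued by means of another \emph{oblivious} function: $\ell^\alpha/\log\ell$ for one and $\log\ell$ for the other. The instance therefore says nothing about a transmitter that can switch between two functions. Does one bit of power control remove the $\log\log\Delta$ loss? If not, how many bits do?

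To make this precise, let a \emph{$k$-menu} assign to each length a set of at most $k$ powers. The menu is fixed in advance, and the scheduler selects an entry for each link using $\lceil\lg k\rceil$ bits. The \emph{price} of a menu is the worst-case factor by which the best solution using the menu falls short of the unrestricted optimum. Oblivious power is the case $k=1$.

\subsection{Our Contributions}

We determine the best possible price for all $k$, up to constant factors. Let
\[
\lambda=\lg\lg\Delta,\qquad \xi=2+\frac{\lambda}{\lg(k\lambda)},\qquad \rho=\xi\lg\xi .
\]
As in \cite{H}, powers are not capped and noise is ignored. The path-loss exponent $\alpha$ and the SINR threshold $\beta\ge1$ are constants. A metric is \emph{fading} if its doubling dimension is below $\alpha$, as in the plane with $\alpha>2$.

\begin{theorem}\label{thm:main}
Let $\Delta$ be sufficiently large.
\begin{enumerate}
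\item[(a)] In a fading metric, for every $k\ge1$ there is a $k$-menu such that every feasible linkset with lengths in $[1,\Delta]$ can be scheduled in $O(\rho)$ slots using powers from the menu.
\item[(b)] For $\alpha\ge1$, there is a feasible linkset on the line, with lengths in $[1,\Delta]$ and weights summing to $1$, with the following property. For every $k\ge1$, any subset that is feasible using at most $k$ distinct powers for each length has weight $O(1/\rho)$.
\end{enumerate}
Hence, in Euclidean space of fixed dimension less than $\alpha$, the least price of a $k$-menu is $\Theta(\rho)$ for both {\sched} and {\wcapacity}.
\end{theorem}

Some values are listed below, for fixed $0<\epsilon<1$.
\begin{center}
\begin{tabular}{lll}
\emph{Powers per length} & \emph{Bits} & \emph{Price}\\ \hline
$1$ to $\lambda^{O(1)}$ & $O(\log\lambda)$ & $\Theta(\lambda)$\\
$2^{\lambda^\epsilon}$ & $\lambda^\epsilon$ & $\Theta(\lambda^{1-\epsilon}\log\lambda)$\\
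$(\lg\Delta)^\epsilon$ & $\epsilon\lambda$ & $\Theta(1)$
\end{tabular}
\end{center}

Part (b) strengthens the known lower bound even for $k=1$. It assumes nothing about the power function, and it constrains each slot separately. The function may thus be random, vary with time, or be tailored to the instance.

Part (a) is an efficient transformation of feasible sets. Applying it to the output of the algorithms of Kesselheim \cite{K11} and of Halld\'orsson and Tonoyan \cite{HTgraphs} gives the following.

\begin{corollary}
In fading metrics, there are polynomial-time algorithms that use only the menu of Theorem \ref{thm:main}(a) and approximate {\capacity} within $O(\rho)$, and {\sched} and {\wcapacity} within $O(\rho\log^*\Delta)$.
\end{corollary}

\subsection{Related Work}

Worst-case analysis of SINR scheduling began with Moscibroda and Wattenhofer \cite{MW}. Fangh\"anel et al.\ \cite{FKRV} showed that each oblivious function loses a factor of $\Omega(n)$ on some instance with $n$ links. Halld\'orsson \cite{H} introduced fading metrics and proved, besides the lower bound above, an upper bound of $O(\log n\cdot\log\log\Delta)$. For {\capacity} this was improved to $O(\log n+\log\log\Delta)$ \cite{HM} and then to $O(\log\log\Delta)$ \cite{HHMW}.

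The work closest to ours is that of Halld\'orsson and Tonoyan \cite{HTlocal}. They obtained $O(\log\log\Delta)$ with oblivious power for scheduling and weighted capacity in fading metrics. We use their theorem for the upper bound when $k=O(\lambda^2)$.

With unrestricted power in fading metrics, Kesselheim \cite{K11} approximated {\capacity} within a constant. Halld\'orsson and Tonoyan \cite{HTgraphs} approximated the other two problems within $O(\log^*\Delta)$.

Finite sets of powers have been studied from the viewpoint of NP-hardness \cite{VKW} and in random networks \cite{LRC}. Rounding to powers of two costs only a constant factor in schedule length (see \cite{EMM}). This leaves $O(\log\Delta)$ levels when the range of powers is polynomial in $\Delta$. We know of no earlier constant-factor guarantee with $o(\log\Delta)$ powers per length, and of no earlier lower bound for length-dependent menus with $k\ge2$.

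Several of our tools are borrowed. Lemma \ref{lem:band} is Kesselheim's power rule \cite{K11,K12}, combined with the necessity of his feasibility condition \cite{HTgraphs}. Grouping lengths periodically comes from \cite{H}, and a polylogarithmic cutoff on length ratios appears in \cite{HHMW}. Lemma \ref{lem:cells} is a standard merging argument from metric geometry; compare \cite{LS}. The recurrence in Lemma \ref{lem:recurrence} is in the spirit of the Sauer--Shelah lemma and of the counting of subtree signatures in \cite{PST}.

\section{Notation and Preliminaries}

A link $v$ has a sender $s_v$ and a receiver $r_v$ in a metric space, and its length is $\ell_v=d(s_v,r_v)$. Different links may have the same length. We write $d_{vw}=d(s_v,r_w)$, and $d(v,w)$ for the least distance between an endpoint of $v$ and an endpoint of $w$. The closed ball of radius $r$ around $x$ is $B(x,r)$.

Under a positive power assignment $P$, the \emph{affectance} of $v$ on $w$ is
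\[
a_v(w)=\frac{P_v}{P_w}\left(\frac{\ell_w}{d_{vw}}\right)^{\alpha},
\qquad\text{and}\qquad a_S(w)=\sum_{v\in S\setminus\{w\}}a_v(w).
\]
A finite set $S$ is a \emph{$p$-signal} set under $P$ if $a_S(w)\le1/p$ for all $w\in S$. It is \emph{feasible} under $P$ if it is a $\beta$-signal set. When $P$ is not specified, we mean that some $P$ works. For a menu $\calM$, a set is \emph{$\calM$-feasible} if it is feasible under some $P$ with $P_v\in\calM(\ell_v)$ for all $v$.

Formally, a metric is \emph{fading} if there are constants $C$ and $0<A<\alpha$ such that, for all $r>0$ and $t\ge1$, a ball of radius $tr$ contains at most $Ct^A$ points of mutual distance at least $r$. Implicit constants depend only on $\alpha,\beta,A,C$. We put $\Lambda=\lg\Delta=2^\lambda$ and assume that $\Delta$ is large in terms of these constants. Note that $\rho=O(\lambda)$ for all $k$.

We use two published results.

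\begin{theorem}[Signal strengthening \cite{HW}]\label{thm:strengthen}
For $p'>p$, a $p$-signal set can be partitioned in polynomial time into $\lceil2p'/p\rceil^2$ sets that are $p'$-signal under the same powers.
\end{theorem}

\begin{theorem}[\cite{HTlocal}]\label{thm:oblivious}
In a fading metric there is an oblivious power function under which any linkset can be scheduled, in polynomial time, within a factor $O(\log\log\Delta)$ of the optimum with unrestricted power.
\end{theorem}

The next lemma is a variant of the independence lemma of \cite{H}.

\begin{lemma}\label{lem:sep}
Any two links in a $(q+2)^\alpha$-signal set satisfy $d(v,w)\ge q\min(\ell_v,\ell_w)$.
\end{lemma}

\begin{proof}
Let $\ell_w\le\ell_v$ and $d=d(v,w)$. One of $d_{vw},d_{wv}$ is at most $d+\ell_w$, and the other is at most $d+2\ell_v$. Hence
\begin{equation}\label{eq:product}
a_v(w)\,a_w(v)=\left(\frac{\ell_v\ell_w}{d_{vw}d_{wv}}\right)^\alpha
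\ge\left(\frac{\ell_v\ell_w}{(d+\ell_w)(d+2\ell_v)}\right)^\alpha .
\end{equation}
The left side is at most $(q+2)^{-2\alpha}$, and the right side is at least $(d/\ell_w+2)^{-2\alpha}$.
\end{proof}

\section{Approximations Using Power Menus}\label{sec:upper}

The goal of this section is the following trade-off.

\begin{theorem}\label{thm:upper}
In a fading metric there are constants $c_0,C_0\ge1$ such that the following holds for every integer $c\ge c_0$. There is a menu $\calM$ with at most $C_0\lambda\cdot\Lambda^{C_0(\lg c)/c}$ powers per length such that every feasible linkset with lengths in $[1,\Delta]$ can be partitioned into $O(c)$ $\calM$-feasible sets.
\end{theorem}

To see the idea, zoom in on a point and ask what power a link of the current scale $r$ should use there. While we zoom in on the sender of a longer link in the same slot, that power should stay constant. While we zoom in on its receiver, it should fall like $r^\alpha$. At all other times it may fall like $r^\sigma$, for any $\sigma$ strictly between $A$ and $\alpha$.

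For each slot we record the deviation from a fixed oblivious function in two counters. A forced move increases a counter of one slot. The other slots are unconstrained at that moment, and we use their freedom to clear low-order bits of their counters. Some slot then always has counters with few ones in binary, and the menu needs to list only such values.

We fix the following parameters:
\[
\delta=\frac{\alpha-A}{4},\quad \gamma=A+2\delta,\quad m=\left\lceil\frac\alpha\delta\right\rceil,\quad R=16,\quad
K=\left\lceil\frac{4(4\alpha+5)}{\delta}\right\rceil,\quad Q=\Lambda^K .
\]
Let $\nu=\lceil\lg(m\Lambda)\rceil$ and $c_0=2m+1$. The set $\calM(\ell)$ consists of the numbers
\begin{equation}\label{eq:menu}
2^z\,\ell^\gamma\cdot R^{(\gamma x-(\alpha-\gamma)y)/m}.
\end{equation}
Here $z$ is an integer with $|z|\le\alpha\lambda+1$, and $x,y$ are nonnegative $\nu$-bit integers that together have at most $(4m+2)\nu/c$ ones.

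For $0<\epsilon\le1$, at most $(\mathrm e/\epsilon)^{\epsilon N}$ strings of $N$ bits have at most $\epsilon N$ ones. Taking $N=2\nu$ and $\epsilon=c_0/c$ shows that $\calM$ has the claimed size.

For the analysis we multiply all distances by $\Lambda$, so that lengths lie in $[\Lambda,\Lambda\Delta]$. This changes the powers (\ref{eq:menu}) by a common factor and leaves affectances unchanged.

\subsection{Sparse Linksets}

\emph{Band} $t$ consists of the links with $\Lambda^t\le\ell_v<\Lambda^{t+1}$. The factor $2^z$ in (\ref{eq:menu}) is enough to handle one band. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:band}
For every constant $p\ge1$ there is a constant $q\ge4$ such that every $(q+2)^\alpha$-signal set within a band is a $p$-signal set under powers of the form $F_v=2^{z_v}\ell_v^\gamma$, with integers $|z_v|\le\alpha\lambda+1$.
\end{lemma}

Fix the $q$ that corresponds to $p=2\beta R^\alpha$.

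\begin{definition}
A linkset is \emph{sparse} if it is a $(q+2)^\alpha$-signal set and any two of its links in different bands satisfy $d(v,w)\ge Q^2\min(\ell_v,\ell_w)$.
\end{definition}

\begin{lemma}\label{lem:sparse}
Every feasible linkset can be partitioned into $O(1)$ sparse sets.
\end{lemma}

\begin{proof}
Use Theorem \ref{thm:strengthen} to obtain $O(1)$ sets that are $(q+2)^\alpha$-signal. Split each of them by band index modulo $2K+2$. Within a resulting set, a link $v$ in a higher band than $w$ has $\ell_v>\Lambda Q^2\ell_w$. Say that such a $v$ \emph{blocks} $w$ if $d(v,w)<Q^2\ell_w$.

If both $v$ and $v'$ blocked $w$, then $d(v,v')<(2Q^2+1)\ell_w<\min(\ell_v,\ell_{v'})$, contrary to Lemma \ref{lem:sep}. So each link has at most one blocker. Going from long links to short ones, we can split the set in two so that no link is with its blocker.
\end{proof}

From now on $S$ is a sparse set, and $F$ is obtained by applying Lemma \ref{lem:band} to each band of $S$. We shall schedule $S$ in $c$ slots. We restrict the metric space to the endpoints of $S$.

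\subsection{Cells and Counters}

The \emph{level} of link $v$ is $i_v=\lfloor\log_R(\ell_v/\Lambda)\rfloor$. Thus
\begin{equation}\label{eq:level}
0\le i_v\le\Lambda/4\qquad\text{and}\qquad \Lambda R^{i_v}\le\ell_v<\Lambda R^{i_v+1}.
\end{equation}
A \emph{disc} of $v$ is a pair $(e,i)$, where the center $e$ is an endpoint of $v$ and the level $i$ is an integer with $0\le i\le i_v$. By Lemma \ref{lem:sep} and (\ref{eq:level}), distinct discs of level $i$ have centers at least $\Lambda R^i$ apart.

\begin{lemma}\label{lem:cells}
Each disc $(e,i)$ can be given a set $Z(e,i)$, called its \emph{cell}, so that:
\begin{enumerate}
\item[(a)] $B(e,R^i)\subseteq Z(e,i)\subseteq B(e,2R^i)$;
\item[(b)] for every disc $(e',i')$ with $i'<i$, the ball $B(e',4R^{i'})$ is either contained in $Z(e,i)$ or disjoint from it.
\end{enumerate}
\end{lemma}

\begin{proof}
Form the intersection graph of the balls $B(e',4R^{i'})$, over all discs with $i'\le i$. An \emph{$i$-cluster} is the union of the balls in one connected component. Distinct $i$-clusters are disjoint, and there are no $(-1)$-clusters.

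We claim that $i$-clusters have diameter at most $10R^i$. By induction, $(i-1)$-clusters have diameter at most $R^i$. If a component contained two balls of level $i$, then some two such balls would meet each other or a common $(i-1)$-cluster. Their centers would be within $9R^i$, which is impossible. So an $i$-cluster is either an $(i-1)$-cluster, or one ball of level $i$ together with the $(i-1)$-clusters that meet it. The claim follows.

Let $Z(e,i)$ be the union of $B(e,R^i)$ and the $(i-1)$-clusters that meet it. Then (a) holds. Each $(i-1)$-cluster is contained in $Z(e,i)$ or disjoint from it, which gives (b).
\end{proof}

By (a), cells of equal level are disjoint and cells with a common center are nested. We speak of \emph{sender cells} and \emph{receiver cells}, according to the center. Sparsity leaves a long stretch of unused levels above each link.

\begin{observation}\label{obs:gap}
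If an endpoint of $w$ is within distance $4R^i$ of the center of a disc of level $i>i_w$, then $R^i\ge Q^2\ell_w/4$.
\end{observation}

\begin{proof}
The disc belongs to a longer link $v$. If $v$ and $w$ were in the same band, then $d(v,w)\le4\ell_v/\Lambda<4\ell_w$, contrary to Lemma \ref{lem:sep}. Hence $4R^i\ge d(v,w)\ge Q^2\ell_w$.
\end{proof}

We turn to the counters. A \emph{bank} consists of $c$ nonnegative integers $x_1,\dots,x_c$, initially zero. A \emph{push} on $x_j$ adds $m$ to $x_j$. It also subtracts $1$ from the $m$ positive counters other than $x_j$ that have the fewest trailing zeros in binary. Ties are broken by index. If fewer than $m$ other counters are positive, all of them are decremented.

\begin{lemma}[Counter lemma]\label{lem:counter}
After any sequence of pushes, each bit position holds a one in at most $2m+1$ counters of the bank.
\end{lemma}

\begin{proof}
Fix $b\ge1$ and let $W=\sum_j(x_j\bmod2^b)$. We show that a push on $x_j$ preserves the inequality $W<(m+1)2^b$. Counters with nonzero residue are preferred to all others for decrementing.

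If at least $m$ counters other than $x_j$ have nonzero residue, then $m$ residues drop by one each. The residue of $x_j$ grows by at most $m$, so $W$ does not grow. Otherwise, every counter left unchanged has residue zero. At most $m+1$ counters change, so afterwards $W<(m+1)2^b$.

A counter with a one in position $b-1$ contributes at least $2^{b-1}$ to $W$. Hence there are fewer than $2m+2$ such counters.
\end{proof}

\subsection{The Schedule}

We color the links of $S$ with colors $1,\dots,c$, which will be the slots. We use two banks, $x_1,\dots,x_c$ and $y_1,\dots,y_c$.

For a point $e$ and an integer $i\ge0$, the \emph{state at $(e,i)$} is defined as follows. Start with both banks at zero, and go through the cells of level greater than $i$ that contain $e$, from the highest level down. For a sender cell of a link of color $j$, push $x_j$. For a receiver cell of a link of color $j$, push $y_j$.

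Process the links in order of non-increasing length. When we reach $w$, the state at $(s_w,i_w)$ is already defined, since it involves only longer links. Give $w$ a color $j$ for which $x_j$ and $y_j$ together have the fewest ones in that state, and set
\[
E_w=R^{(\gamma x_j-(\alpha-\gamma)y_j)/m},\qquad P_w=F_wE_w .
\]

A state involves fewer than $\Lambda$ pushes, so its counters have $\nu$ bits. By Lemma \ref{lem:counter}, the two banks contain at most $(4m+2)\nu$ ones. The chosen pair has at most a $1/c$ fraction of these, and so $P_w\in\calM(\ell_w)$.

\subsection{Bounding the Affectance}

Fix a color $j$. Using the state at $(e,i)$, define
\[
\Phi(e,i)=R^{\gamma i+(\gamma x_j-(\alpha-\gamma)y_j)/m}.
\]
For $i\ge1$ we have $\Phi(e,i)=R^\sigma\Phi(e,i-1)$, where $\sigma$ depends on the cell of level $i$ that contains $e$:
\begin{equation}\label{eq:slope}
\begin{array}{ll}
\sigma=0 & \text{for a sender cell of color $j$},\\
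\sigma=\alpha & \text{for a receiver cell of color $j$},\\
\sigma\in[A+\delta,\alpha-\delta] & \text{for a cell of another color},\\
\sigma=\gamma & \text{if there is no such cell}.
\end{array}
\end{equation}
In the third case $x_j$ or $y_j$ changes by at most one, so $|\sigma-\gamma|\le\alpha/m\le\delta$.

The counters are sensitive to the exact sequence of pushes. Nevertheless, $\Phi$ varies little between nearby points.

\begin{lemma}\label{lem:smooth}
If $d(e,e')\le R^i$, then $\Phi(e,i)\le R^\alpha\Phi(e',i)$.
\end{lemma}

\begin{proof}
Let $i'>i$ be the least level at which some cell contains $e$ or $e'$. If there is none, the two states coincide. Otherwise both points are within $3R^{i'}$ of the center of that cell. By Lemma \ref{lem:cells}(b), they lie in the same cells above level $i'$, so $\Phi(e,i')=\Phi(e',i')$. Both points have $\sigma\in[0,\alpha]$ at level $i'$, and $\sigma=\gamma$ at the levels strictly between $i$ and $i'$.
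\end{proof}

Fix a link $w$ of color $j$. Call another link $v$ of color $j$ \emph{near} if $d_{vw}<Q\min(\ell_v,\ell_w)$, and \emph{far} otherwise.

\begin{lemma}\label{lem:near}
Under $P$, the near links have total affectance at most $1/(2\beta)$ on $w$.
\end{lemma}

\begin{proof}
Let $v$ be near, and put $\ell=\min(\ell_v,\ell_w)$ and $I=\lceil\log_R(2Q\ell)\rceil$. By sparsity, $v$ is in the band of $w$. Hence $I>i_v,i_w$ and $d(s_v,s_w)\le(Q+\Lambda)\ell\le R^I$.

Since $R^I<Q^2\ell/4$, Observation \ref{obs:gap} shows that $s_v$ lies in no cell with level in $(i_v,I]$. So $\Phi(s_v,I)=R^{\gamma I}E_v$, and likewise for $w$. Lemma \ref{lem:smooth} gives $E_v\le R^\alpha E_w$. Thus $a_v(w)$ is at most $R^\alpha$ times its value under $F$, and under $F$ the band is a $2\beta R^\alpha$-signal set.
\end{proof}

For the far links we need a packing bound in which the levels spent in sender cells cost almost nothing. For $I\ge0$, let $f_I(v)$ be the number of levels in $(i_v,I]$ at which $s_v$ is \emph{not} in a sender cell of color $j$. It is zero when $I\le i_v$.

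\begin{lemma}\label{lem:count}
For any point $e$ and integers $I,f\ge0$, at most $\Lambda^3R^{(A+\delta/2)f}$ links $v\in S$ satisfy $d(s_v,e)\le R^I$ and $f_I(v)=f$.
\end{lemma}

\begin{proof}
Given such a link $v=v_0$, let $v_1,\dots,v_N$ be the links of color $j$ that have a sender cell containing $s_v$ with level in $(i_v,I]$. For $v_a$, these levels form an interval $[b_a,t_a]$ with $t_a=\min(i_{v_a},I)$. The intervals are disjoint, and we number them in increasing order. Put $t_0=\min(i_v,I)$ and $b_{N+1}=I+1$. The gaps $n_a=b_{a+1}-t_a-1$, for $0\le a\le N$, are nonnegative and sum to $f$.

Let $e_a$ be the sender of $v_a$, and let $e_{N+1}=e$. Since $d(s_v,e_a)\le2R^{b_a}$ for $a\ge1$,
\begin{equation}\label{eq:hop}
d(e_a,e_{a+1})\le4R^{b_{a+1}}\qquad(0\le a\le N).
\end{equation}
For $a<N$ we have $t_a=i_{v_a}$. Observation \ref{obs:gap}, applied to $v_a$ and the disc $(e_{a+1},b_{a+1})$, then gives $R^{n_a}\ge Q^2\Lambda/(4R)\ge Q$. Hence $Q^N\le R^f$, that is, $\Lambda^N\le R^{f/K}$.

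Now fix $N$. The numbers $t_0,b_1,t_1,\dots,b_N,t_N$ lie in $[0,\Lambda/4]$, so they can be chosen in at most $\Lambda^{2N+1}$ ways. Next choose $v_N,\dots,v_0$, in this order. The link $v_a$ has length at least $R^{t_a}$, and the senders of such links have mutual distance at least $R^{t_a}$. By (\ref{eq:hop}), there are at most $C(4R^{n_a+1})^A\le\Lambda R^{An_a}$ choices for $v_a$. The total for this $N$ is at most
\[
\Lambda^{3N+2}R^{Af}\le\Lambda^2R^{(A+3/K)f}.
\]
Finally, $3/K\le\delta/2$, and $N$ takes at most $\Lambda$ values.
\end{proof}

\begin{lemma}\label{lem:far}
Under $P$, the far links have total affectance $O(1/\Lambda)$ on $w$.
\end{lemma}

\begin{proof}
For $I\ge0$, let $g_I$ be the number of levels in $(i_w,I]$ at which $r_w$ is not in a receiver cell of color $j$. Let $v$ be far, and put $I=\lceil\log_Rd_{vw}\rceil$, $f=f_I(v)$ and $g=g_I$. We have
\begin{align*}
\Phi(s_v,i_v)&\le R^{-(A+\delta)f}\,\Phi(s_v,I),\\
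\Phi(s_v,I)&\le R^\alpha\,\Phi(r_w,I),\\
\Phi(r_w,I)&\le R^{\alpha(I-i_w)-\delta g}\,\Phi(r_w,i_w),\\
\Phi(r_w,i_w)&\le R^\alpha\,\Phi(s_w,i_w).
\end{align*}
The first and third inequalities follow from (\ref{eq:slope}). They are equalities when $I<i_v$ and $I<i_w$, respectively, because an endpoint lies in its own cells. The second is Lemma \ref{lem:smooth}. For the fourth, apply that lemma at level $\lceil\log_R\ell_w\rceil$. By Observation \ref{obs:gap}, both endpoints of $w$ have $\sigma=\gamma$ from there down to level $i_w+1$.

By (\ref{eq:level}) and the bound on $z_v$, the ratio $P_v/\Phi(s_v,i_v)=2^{z_v}(\ell_v/R^{i_v})^\gamma$ is $\Omega(\Lambda^{-\alpha})$ and $O(\Lambda^{2\alpha})$. The same holds for $w$. Also $\ell_w/d_{vw}=O(\Lambda R^{i_w-I})$. Multiplying these estimates gives
\[
a_v(w)=O(\Lambda^{4\alpha})\,R^{-(A+\delta)f-\delta g}.
\]
By Lemma \ref{lem:count}, the far links with given values of $I$ and $f$ contribute at most
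\begin{equation}\label{eq:group}
O(\Lambda^{4\alpha+3})\,R^{-\delta(f+g_I)/2}.
\end{equation}

We next show that every far link has $R^{f+g}\ge Q$. Let $u$ be the shorter of $v$ and $w$, and consider the levels $i>i_u$ with $R^i\le Q\ell_u$. There are at least $\log_R(Q\Lambda/R)\ge\log_RQ$ of them, and none exceeds $I$. By Observation \ref{obs:gap}, no cell at these levels contains an endpoint of $u$. So they are all counted by $f$ if $u=v$, and by $g$ if $u=w$.

There are no cells above level $\Lambda/4$, so $I-\Lambda/4\le g_I\le I$. Each value of $g$ therefore arises from at most $\Lambda$ values of $I$. Summing (\ref{eq:group}), the total affectance is at most
\[
O(\Lambda^{4\alpha+4})\,Q^{-\delta/4}\sum_{f,g\ge0}R^{-\delta(f+g)/4}
=O(\Lambda^{4\alpha+4-K\delta/4})=O(1/\Lambda).\qedhere
\]
\end{proof}

Lemmas \ref{lem:near} and \ref{lem:far} show that each color class is feasible under $P$. Together with Lemma \ref{lem:sparse}, this proves Theorem \ref{thm:upper}. A set of $n$ links has $O(n\Lambda)$ discs. Given powers that make the input feasible, the construction thus takes a number of arithmetic operations polynomial in $n$, $\log\Delta$ and $c$.

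\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $k<(C_0\lambda)^2$, then $\rho=\Theta(\lambda)$ and Theorem \ref{thm:oblivious} suffices. Otherwise, apply Theorem \ref{thm:upper} with $c=\lceil C_1\rho\rceil$. For a large enough constant $C_1$, we have $c\ge c_0$ and $C_0(\lg c)/c\le1/(4\xi)$. Since $\lambda/\xi\le\lg(k\lambda)\le2\lg k$, the number of powers per length is at most
\[
C_0\lambda\cdot2^{\lambda/(4\xi)}\le\sqrt k\cdot\sqrt k=k.\qedhere
\]
\end{proof}

\section{Construction}\label{sec:lower}

We now prove Theorem \ref{thm:main}(b). A long link forces the short links by its sender to use different powers from those by its receiver. We repeat this situation recursively, and show that a heavy feasible subset must then use many powers on links of the same length.

\subsection{The Instance}

Let $D_0$ be a large constant and $D_{h+1}=D_h^{16}$. The linkset $L_0$ is a single link from $0$ to $1$. With $D=D_h$, the linkset $L_{h+1}$ consists of:
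\begin{itemize}
\item a \emph{frame}, which is $L_h$ scaled by $D^{14}$;
\item for each endpoint $e$ of the frame, a \emph{satellite}, which is $L_h$ translated by $e+D^6$.
\end{itemize}
By induction, the endpoints of $L_h$ lie in $[0,D_h]$ and have mutual distance at least $1$. In particular, $|L_h|\le D_h$ and all lengths lie in $[1,D_h]$.

Weights $\mu_h$ on $L_h$ are also defined recursively, starting from $\mu_0=1$. The frame carries the weights $\mu_h/2$. Each of the two satellites of a frame link $v$ carries the weights $\mu_h$ multiplied by $\mu_h(v)/4$. Frame links are longer than satellite links. It follows that $L_h$ has exactly $2^h$ distinct lengths, and that the links of each length have total weight $2^{-h}$.

\begin{observation}\label{obs:range}
If $S\subseteq L_h$ is feasible under $P$, then $P_v\le D_h^\alpha P_w$ for all $v,w\in S$.
\end{observation}

Indeed, for $v\ne w$ we have $a_v(w)\le1$, $d_{vw}\le D_h$ and $\ell_w\ge1$.

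\begin{lemma}\label{lem:feasible}
If $\alpha\ge1$ and $D_0$ is large enough, then every $L_h$ is feasible.
\end{lemma}

\begin{proof}
Given feasible powers for $L_h$, we construct powers for $L_{h+1}$ that raise the largest total affectance on a link by $O(1/D_h)$. The constant depends only on $\alpha$. For large $D_0$ these increments sum to at most $1/\beta$, which proves the lemma.

Put $D=D_h$. Use the given powers on the frame, and let $J(x)=\sum_uP_u/|s_u-x|^\alpha$, summed over the frame links. Consider the satellite $Y$ in the interval $[y,y+D]$, where $y=e+D^6$. Use the given powers on $Y$, scaled so that
\[
\min_{w\in Y}P_w/\ell_w^\alpha=D\cdot J(y).
\]
By Observation \ref{obs:range}, the total power of $Y$ is at most $D^{2+2\alpha}J(y)$.

Let $x$ be the receiver of a link outside $Y$, and let $u$ be a frame link. Both $|s_u-y|$ and $|y-x|$ are at least $D^6$, so
\[
|s_u-x|\le|s_u-y|+|y-x|\le2D^{-6}\,|s_u-y|\,|y-x| .
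\]
Hence $J(y)/|y-x|^\alpha\le(2D^{-6})^\alpha J(x)$. The senders of $Y$ are at least $|y-x|/2$ from $x$, so their interference at $x$ is at most $4^\alpha D^{2-4\alpha}J(x)\le4^\alpha D^{-2}J(x)$. There are at most $2D$ satellites. Those not containing $x$ therefore cause interference $O(J(x)/D)$ in total.

If $x=r_v$ for a frame link $v$, then $J(x)\le2P_v/\ell_v^\alpha$, and the satellites add affectance $O(1/D)$. If $x=r_w$ for a link $w$ of the satellite in $[y',y'+D]$, then $J(x)\le2^\alpha J(y')\le2^\alpha P_w/(D\ell_w^\alpha)$. The frame and the other satellites together again add affectance $O(1/D)$.
\end{proof}

Given a set $S\subseteq L_{h+1}$ with powers $P$, say that two satellites \emph{share a power} if some value of $P$ is taken on a link of $S$ in each of them.

\begin{lemma}\label{lem:split}
Let $S\subseteq L_{h+1}$ be feasible under $P$, let $v\in S$ be a frame link, and let $Y_0$ be any satellite. Then at least one of the two satellites of $v$ shares no power with $Y_0$.
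\end{lemma}

\begin{proof}
Put $D=D_h$. Let $w,w'\in S$ lie in the satellites at $s_v$ and $r_v$, respectively. Then $d_{vw},d_{w'v}\le2D^6$. From $a_v(w)\le1$ and $a_{w'}(v)\le1$ we get
\[
P_w\ge P_v(2D^6)^{-\alpha},\qquad P_{w'}\le P_v(2D^6/D^{14})^\alpha .
\]
So $P_w/P_{w'}\ge(D^2/4)^\alpha>D^\alpha$. By Observation \ref{obs:range}, these two values cannot both occur on $S\cap Y_0$.
\end{proof}

\subsection{Counting Powers}

For $S\subseteq L_h$ with powers $P$, the average number of powers per length is
\[
V(S,P)=2^{-h}\,\bigl|\{(\ell_v,P_v):v\in S\}\bigr| .
\]
We charge for these powers at rate $2^{-s}$, where $s$ is real, and define
\[
\psi_h(s)=\sup\bigl\{\mu_h(S)-2^{-s}V(S,P):\ S\subseteq L_h\text{ is feasible under }P\bigr\}.
\]
Clearly $0\le\psi_h(s)\le1$. Each length has weight $2^{-h}$, so $\mu_h(S)\le V(S,P)$. Hence $\psi_h(s)=0$ for $s\le0$.

\begin{lemma}\label{lem:recurrence}
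Let $t\ge0$, $0<U\le4\cdot2^{-t}$ and $0\le\eta\le1$. If $\psi_h(s)\le U$ and $\psi_h(s-t)\le U-\eta$, then $\psi_{h+1}(s)\le U(1-\eta/8)$.
\end{lemma}

\begin{proof}
Let $S\subseteq L_{h+1}$ be feasible under $P$, and put $G=\mu_{h+1}(S)-2^{-s}V(S,P)$. Let $X$ denote the frame. When $Y$ is the frame or a satellite, regard $S\cap Y$ as a feasible subset of $L_h$, and let $\mu_Y$ and $V_Y$ be its values of $\mu_h$ and $V$. For a satellite $Y$ of the frame link $v$, put $\omega_Y=\mu_h(v)/2$. The $\omega_Y$ sum to $1$, and
\[
2\mu_{h+1}(S)=\mu_X+\sum_Y\omega_Y\mu_Y .
\]
Let $Y_0$ be a satellite maximizing $\mu_Y$. If $\mu_X\le U/2$, then
\[
2G\le\mu_X+(\mu_{Y_0}-2^{-s}V_{Y_0})\le3U/2,
\]
which suffices.

Otherwise, put $\theta=U/4\le2^{-t}$. By Lemma \ref{lem:split}, the satellites sharing no power with $Y_0$ have total $\omega$-weight at least $\mu_X/2>\theta$. Let $Y_1$ maximize $\mu_Y$ among them. Then
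\[
\sum_Y\omega_Y\mu_Y\le(1-\theta)\mu_{Y_0}+\theta\mu_{Y_1},
\qquad 2V(S,P)\ge V_X+V_{Y_0}+V_{Y_1}.
\]
The second inequality holds because frame lengths differ from satellite lengths, and $Y_1$ shares no power with $Y_0$. (If $Y_1=Y_0$, then $S\cap Y_0$ is empty.) Using $\theta2^t\le1$, we obtain
\begin{align*}
2G&\le(\mu_X-2^{-s}V_X)+(1-\theta)(\mu_{Y_0}-2^{-s}V_{Y_0})+\theta(\mu_{Y_1}-2^{t-s}V_{Y_1})\\
&\le U+(1-\theta)U+\theta(U-\eta)=2U(1-\eta/8).\qedhere
\end{align*}
\end{proof}

To solve the recurrence, fix $b\ge1$ and define
\[
z_0=1,\qquad t_h=\max\bigl(1,\tfrac12\lg(z_h/b)\bigr),\qquad z_{h+1}=z_h+t_h/8 .
\]
Both sequences are non-decreasing, and $t_h\le\sqrt{z_h}\le z_h$.

\begin{lemma}\label{lem:solve}
For all $h\ge0$ and $-t_h\le s\le b$, we have $\psi_h(s)\le(s+t_h)/z_h$.
\end{lemma}

\begin{proof}
The cases $s\le0$ and $h=0$ are immediate. Assume the bound for $h$, and let $0<s\le b$. Write $t=t_h$, $z=z_h$, $U=(s+t)/z$ and $\eta=t/z\le1$. Then $\psi_h(s)\le U$ and $\psi_h(s-t)\le U-\eta$.

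We claim that $\psi_{h+1}(s)\le U(1-\eta/8)$. This is trivial if $U\ge2$. If $U<2$, it follows from Lemma \ref{lem:recurrence} once we check that $U\le4\cdot2^{-t}$. For $t=1$ that is clear. For $t>1$ we have $z=b4^t$, so $U\le(1+t)4^{-t}\le2^{-t}$. Therefore
\[
\psi_{h+1}(s)\le\frac{s+t}{z}\Bigl(1-\frac t{8z}\Bigr)\le\frac{s+t}{z+t/8}\le\frac{s+t_{h+1}}{z_{h+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $L_h$ for the largest $h$ with $D_h\le\Delta$, so that $h=\lambda/4-O(1)$. It is feasible by Lemma \ref{lem:feasible}. Let $S\subseteq L_h$ be feasible under $P$ with at most $k$ powers per length, and put $b=\lg(k\lambda)$. We may assume that $b\le\lambda$, since otherwise $\rho=O(1)$. As $V(S,P)\le k$, Lemma \ref{lem:solve} gives
\[
\mu_h(S)\le2^{-b}k+\psi_h(b)\le\frac1\lambda+\frac{b+t_h}{z_h}.
\]

From $t_i\le\sqrt{z_i}$ we get $z_h\le(h+1)^2$, and so $t_h\le\lg\lambda\le b$. From $z_i\ge i/8$ we get, for all $i\ge h/2$,
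\[
t_i\ge\max\Bigl(1,\frac12\lg\frac h{16b}\Bigr)=\Omega(\lg\xi).
\]
Hence $z_h=\Omega(\lambda\lg\xi)$. Since $\xi\le3\lambda/b$ and $\rho=O(\lambda)$, we conclude that
\[
\mu_h(S)=O\Bigl(\frac1\lambda+\frac b{\lambda\lg\xi}\Bigr)=O(1/\rho).\qedhere
\]
\end{proof}

The last assertion of Theorem \ref{thm:main} follows. For the upper bounds, apply part (a) to each slot of an optimal schedule, or to a heaviest feasible set. For the lower bounds, note that $L_h$ fits in one slot with unrestricted power, while a slot that uses a $k$-menu covers only an $O(1/\rho)$ fraction of its weight.

\section{Conclusions}

For scheduling and weighted capacity in fading Euclidean spaces, the first $O(\log\log\log\Delta)$ bits of power control improve the worst-case price by at most a constant factor. A constant price takes $\Theta(\log\log\Delta)$ bits, and any fixed positive multiple of $\log\log\Delta$ will do.

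Two questions remain. Our lower bound uses very uneven weights, so the price of menus for unweighted {\capacity} may be smaller. Also, our scheduler selects the menu entries centrally, and we do not know whether the links can select them efficiently by a distributed protocol.

\appendix
\section{Power Control Within a Band}

We prove Lemma \ref{lem:band}. The power rule and its feasibility analysis are due to Kesselheim \cite{K11,K12}. We include them because we also need the range of the powers.

\begin{proof}[Proof of Lemma \ref{lem:band}]
Let $T$ be a $(q+2)^\alpha$-signal set in band $t$. Order it by non-increasing length, writing $v\prec w$ if $v$ comes first. We first show that, for any constant $\eta>0$ and sufficiently large $q$,
\begin{equation}\label{eq:sums}
\sum_{w\succ v}\left(\frac{\ell_w}{d(v,w)}\right)^\alpha\le\eta\quad\text{for all $v$},\qquad
\sum_{v\prec w}\left(\frac{\ell_w}{d_{vw}}\right)^\alpha\le\eta\quad\text{for all $w$}.
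\end{equation}

Consider points of mutual distance at least $r$, all at distance at least $D\ge r$ from a point $x$. Summing the packing bound over annuli of doubling radius gives
\begin{equation}\label{eq:annuli}
\sum_y d(x,y)^{-\alpha}=O(r^{-A}D^{A-\alpha}),
\end{equation}
where $y$ ranges over these points. By Lemma \ref{lem:sep} and (\ref{eq:annuli}) with $r=D=q\ell_w$, the second sum in (\ref{eq:sums}) is $O(q^{-\alpha})$.

In the first sum, a link with $d(v,w)\le\ell_v$ satisfies
\[
(\ell_w/d(v,w))^\alpha\le6^\alpha a_v(w)a_w(v)\le6^\alpha a_w(v)
\]
by (\ref{eq:product}). These links contribute $O(q^{-\alpha})$ in total. The other links have $d(s_w,s_v)\le3d(v,w)$. For those with length in $(2^{-a-1}\ell_v,2^{-a}\ell_v]$, apply (\ref{eq:annuli}) to their senders, with $x=s_v$, $r=q2^{-a-1}\ell_v$ and $D=\max(r,\ell_v)$. They contribute $O(q^{-A}2^{-a(\alpha-A)})$. The sum over $a\ge0$ is $O(q^{-A})$, and (\ref{eq:sums}) follows.

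Now let $\Gamma=4p$ and define, in order,
\[
P_w=\ell_w^\alpha G_w,\qquad G_w=1+\Gamma\sum_{v\prec w}P_v/d_{vw}^\alpha .
\]
Fix $v$. Its received signal is $G_v\ge1$, and the interference from earlier links is at most $G_v/\Gamma$. The interference from later links is
\[
J=\sum_{w\succ v}\left(\frac{\ell_w}{d_{wv}}\right)^\alpha
+\Gamma\sum_{u\in T}P_u\sum_{w\succ u,v}\left(\frac{\ell_w}{d_{uw}d_{wv}}\right)^\alpha .
\]
In the inner sum, $d_{uv}\le d_{uw}+\ell_w+d_{wv}\le3\max(d_{uw},d_{wv})$. By (\ref{eq:sums}), that sum is at most $2\eta(3/d_{uv})^\alpha$. Since $\sum_uP_u/d_{uv}^\alpha\le2G_v+J$, we get
\[
J\le\eta G_v+2\cdot3^\alpha\eta\Gamma(2G_v+J).
\]
For small enough $\eta$ this gives $J\le G_v/\Gamma$. So $T$ is a $2p$-signal set under $P$.

The second bound in (\ref{eq:sums}) gives $P_w\le\ell_w^\alpha+\Gamma\eta\max_vP_v$. Taking $\Gamma\eta\le1/2$, we find that $\Lambda^{t\alpha}\le P_w\le2\Lambda^{(t+1)\alpha}$ for all $w$. Multiply all powers by $\Lambda^{t(\gamma-\alpha)}$. The ratios $P_w/\ell_w^\gamma$ then lie in $[\Lambda^{-\alpha},2\Lambda^\alpha]$. Rounding each ratio down to a power of two at most doubles the affectances, and yields the required powers $F_w$.
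\end{proof}

\end{document}
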